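# CONJUGATE PROJECTION AND THE OPTIMAL GRADIENT COMPLEXITY OF CONVEX QUADRATICALLY CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many evaluations of the gradient matrix are needed to minimize a convex quadratic function under convex quadratic constraints, when no Hessian is available. Suppose that at some KKT pair the Hessian $H$ of the Lagrangian is bounded below by a known $a>0$ and has at most $q$ eigenvalues above $b\ge a$. We give an algorithm that reaches $a\|x-x^*\|^2\le\varepsilon\|x_0-x^*\|_H^2$ with $O(q+\sqrt{b/a}\,\log(1/\varepsilon))$ evaluations, solving one convex subproblem exactly per evaluation. The bound does not depend on the dimension, the number of constraints, the multipliers or the size of the $q$ large eigenvalues. Neither linear independence nor strict complementarity is assumed. The bound is optimal for deterministic methods when the dimension and the number of constraints are unrestricted. In particular, no such method has a uniform superlinear rate, even if $H$ is known to be the identity. If the objective itself is $a$-strongly convex, a simpler version of the algorithm also attains the fast rate of conjugate gradients for eigenvalues clustered at $a$.

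*Mathematics subject classification:* 90C20, 90C25, 90C60, 65K05.

*Key words:* Quadratic constraints, Conjugate projection, Quasi-Newton update, Oracle complexity, Superlinear convergence.

## 1. Introduction

We study the problem

$$\min\{f(x):\ g_j(x)\le0,\ j=1,\dots,m,\ x\in R^n\},\tag{1}$$

where $g_0=f$ and $g_1,\dots,g_m$ are convex quadratic functions whose Hessians are not given. An *evaluation* at $x$ returns the values $g_j(x)$ and the gradient matrix $(\nabla g_0(x),\dots,\nabla g_m(x))$.

Wang, Zhang and Xu [14] proposed a conjugate gradient projection method for inequality constrained problems with two aims: to compute the gradient matrix only once per iteration, and to converge fast without strict complementarity. Their rate statement is asymptotic. It assumes independent constraint gradients, and it assumes that the quasi-Newton matrices approximate the Hessian $H$ of the Lagrangian at the solution along the steps. This leaves a basic question. If the optimal multiplier were known, (1) could be solved by applying conjugate gradients to the Lagrangian. *Can the same number of gradient evaluations be achieved, from any starting point, when the multiplier, the active set and the curvature of the constraints are all unknown?*

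Suppose that $H\succeq aI$ and that at most $q$ eigenvalues of $H$ exceed $b>a$. Conjugate gradients reduce $\|x-x^*\|_H^2$ by a factor $\varepsilon$ in

$$q+O\big(1+\omega^{-1}\log(1/\varepsilon)\big)\ \text{ steps},\qquad \omega=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a};\tag{2}$$

see [1]. Other unconstrained methods that exploit the spectrum are given in [7]. For constraints that are known explicitly, there are Krylov bounds for a ball [2], an asymptotic Krylov theory for simple bounds [12], and global superlinear rates for regularized proximal SR1 methods, with constants that grow with $n$ [13].

For constraints accessed through gradients, Xu [15] obtained nearly unconstrained rates when $m=O(1)$. The closest result is that of Zhang and Lan [16], which covers general smooth convex functions and any $m$. It gives $O(\sqrt{\bar L/\mu}\,\log(1/\varepsilon))$ evaluations, where $\mu$ is a strong convexity modulus of the objective and $\bar L\ge\|H\|$ is a smoothness constant of the Lagrangian. To our knowledge, no bound in this setting takes account of the distribution of the eigenvalues of $H$.

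We answer the question for problem (1) in three parts. In each, a KKT pair is assumed to exist, the lower bound $a$ is known, and accuracy is measured by (4) below.

* **Large eigenvalues cost $O(1)$ evaluations each.** A total of $O(q+\sqrt{b/a}\,\log(1/\varepsilon))$ evaluations suffices (Theorem 1). The objective may be linear, and constraints with zero multiplier may have any curvature. For example, if the $i$-th largest eigenvalue of $H$ is at most $a+i^{-p}$, the dependence on small $a$ falls from $a^{-1/2}$ to $a^{-1/(p+2)}$.
* **If $\nabla^2f\succeq aI$, all of (2) holds**, up to an absolute factor (Theorem 2). When the eigenvalues of $H$ cluster at $a$, this gives global superlinear rates that do not depend on $n$ or $m$.
* **In general, clustering does not help.** Even for $H=I$, every deterministic method needs $\Omega(\log(1/\varepsilon))$ evaluations on some problem with $O(\log^2(1/\varepsilon))$ variables and constraints (Theorem 3). Together with classical examples, this shows that the first bound is optimal for all $b\ge a$ and all $q$ (Theorem 4).

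The algorithm uses the conjugate projection matrix of [14] in a different role. We form one such matrix for each function, with respect to the past trial points in place of the active normals. This amounts to separate SR1 updates [11], in the spirit of partitioned updating [4]. The subproblems have quadratic constraints as in [3], are outer approximations as in [5], and carry a proximal term as in [6]. Obtaining acceleration from sums of orthogonal directions goes back to [9]. The main difficulty is that the algorithm never knows $H$, so it cannot recognize the iterations spoiled by large eigenvalues. We show that these are few and that they need not be recognized.

The results count evaluations, in exact arithmetic, and concern quadratic data only. Unlike the direction in [14], our trial point is not explicit. We have not optimized the constants.

Section 2 states the algorithm, and Section 3 proves the general bound. Section 4 treats superlinear convergence. The lower bounds are in Section 5.

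## 2. Algorithm

Let $Q_j=\nabla^2g_j$ and $L(x,\lambda)=f(x)+\sum_{j\ge1}\lambda_jg_j(x)$. The following assumptions hold throughout.

**A1.** *The functions $g_0,\dots,g_m$ are quadratic, and $Q_j\succeq0$.*

**A2.** *Problem (1) has a KKT pair $(x^*,\lambda^*)$ for which $H=Q_0+\sum_{j\ge1}\lambda_j^*Q_j\succeq aI$, where $a>0$ is known.*

The multiplier need not be unique. Our upper bounds hold for every multiplier that satisfies A2.

For $Q\succeq0$ write $\langle x,y\rangle_Q=x^TQy$, $\|x\|_Q^2=x^TQx$ and $\operatorname{dist}_Q(x,S)=\min_{s\in S}\|x-s\|_Q$. With $f^*=f(x^*)$, the KKT conditions give

$$L(x,\lambda^*)=f^*+\tfrac12\|x-x^*\|_H^2.\tag{3}$$

Hence $x^*$ is the only solution of (1). We translate the starting point to $x_0=0$ and call $x$ an *$\varepsilon$-solution* if

$$a\|x-x^*\|^2\le\varepsilon E_0,\qquad E_0=\|x_0-x^*\|_H^2.\tag{4}$$

The point $x_0$ may be infeasible. If it is feasible, then $E_0\le2(f(x_0)-f^*)$ by (3).

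Let $Q\succeq0$, and let the columns of $Z$ span a subspace $S$. The conjugate projection matrix is

$$P(Q,S)=Q-QZ(Z^TQZ)^+Z^TQ,$$

where $+$ denotes the pseudoinverse.

**Lemma 1.** *Let $P=P(Q,S)$. Then $x^TPx=\operatorname{dist}_Q(x,S)^2$ and $0\preceq P\preceq Q$. For any $z$, put $y=Pz$. Then $P(Q,S+\operatorname{span}z)$ equals $P-yy^T/(y^Tz)$ if $y\ne0$, and equals $P$ otherwise.*

*Proof.* The first identity follows from the normal equations of $\min_u\|x-Zu\|_Q^2$, and it implies the two inequalities. The update follows by minimizing $(x-tz)^TP(x-tz)$ over $t\in R$. ∎

The algorithm has two versions.

**Algorithm:**

**Step 0.** In *Version A*, set $\alpha=0$, $\sigma=a/16$, and choose positive integers $J,T$. In *Version B*, which requires $Q_0\succeq aI$, set $\alpha=a$, $\sigma=0$. Evaluate at $x_0=0$. Set $B_0^0=\alpha I$, $B_j^0=0$ for $j\ge1$, $w=0$ and $k=0$.

**Step 1.** With $g_j^k(x)=g_j(0)+\nabla g_j(0)^Tx+\frac12x^TB_j^kx$, let $z_k$ solve

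$$\min\Big\{g_0^k(x)+\frac\sigma2\|x-w\|^2:\ g_j^k(x)\le0,\ j=1,\dots,m\Big\}.\tag{5}$$

**Step 2.** Evaluate at $z_k$. For $j=0,\dots,m$, set

$$y_j=\nabla g_j(z_k)-\nabla g_j(0)-B_j^kz_k,\qquad B_j^{k+1}=B_j^k+\frac{y_jy_j^T}{y_j^Tz_k},$$

omitting the last term if $y_j=0$.

**Step 3.** Increase $k$ by one. In Version A, if $k=(J+i)T$ with $1\le i\le J$, replace $w$ by $(z_{k-T}+\dots+z_{k-1})/T$; if moreover $i=J$, stop and return $w$. Go to Step 1.

We call $w$ the *centre*. Version A makes $JT$ preliminary iterations, followed by $J$ *cycles* of $T$ iterations. The first cycle still has centre $0$. In Version B the centre never changes.

Let $X_k$ be the feasible set of (5), and put

$$S_k=\operatorname{span}\{z_0,\dots,z_{k-1}\},\qquad M=H-\alpha I,\qquad\gamma=\alpha+\sigma .$$

In both versions $0<\gamma\le a$ and $0\preceq M\preceq H\preceq M+\gamma I$.

**Lemma 2.** *The algorithm is well defined. The functions $g_j^k$ are convex, satisfy $g_j^k\le g_j^{k+1}\le g_j$, and agree with $g_j$ on $S_k$. The objective of (5) is $\gamma$-strongly convex, and*

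$$2\big(g_0^k(x)-f^*\big)\ge\|x-x^*\|_H^2-\operatorname{dist}_M(x,S_k)^2,\qquad x\in X_k.\tag{6}$$

*Proof.* Let $\tilde Q_j=Q_j-B_j^0\succeq0$. Induction with Lemma 1 gives $Q_j-B_j^k=P(\tilde Q_j,S_k)$. Thus $B_j^k\succeq B_j^0$ and

$$g_j^k(x)=g_j(x)-\tfrac12\operatorname{dist}_{\tilde Q_j}(x,S_k)^2.$$

This proves the claims about the models. It also shows that $x^*\in X_k$, so (5) has exactly one solution.

Put $\lambda_0^*=1$, so that $M=\sum_{j\ge0}\lambda_j^*\tilde Q_j$. For $x\in X_k$,

$$g_0^k(x)\ge\sum_{j\ge0}\lambda_j^*g_j^k(x)=L(x,\lambda^*)-\frac12\sum_{j\ge0}\lambda_j^*\operatorname{dist}_{\tilde Q_j}(x,S_k)^2 .$$

A sum of minima is at most the minimum of the sum, so the last sum is at most $\operatorname{dist}_M(x,S_k)^2$. Now (6) follows from (3). ∎

## 3. Convergence

Fix $b\ge a$ and an integer $q\ge0$ such that at most $q$ eigenvalues of $H$, counted with multiplicity, exceed $b$. Put $\kappa=b/\gamma\ge1$. With $w$ the centre used at iteration $k$, define

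$$D=\sigma\|w-x^*\|^2,\qquad F_k(x)=2\big(g_0^k(x)-f^*\big)+\sigma\|x-w\|^2-D,$$

$$\Gamma_k=-F_k(z_k),\qquad E_k=\operatorname{dist}_H(x^*,S_k)^2,\qquad r_k=\operatorname{dist}_M(z_k,S_k).$$

The sequence $E_k$ is nonincreasing. Lemmas 3–6 apply to both versions.

**Lemma 3.** *The following inequalities hold.*

*(i) $\gamma\|z_k-x^*\|^2\le\Gamma_k$.*

*(ii) If $i<k$ and the centre is unchanged from iteration $i$ to iteration $k$, then $\gamma\|z_k-z_i\|^2\le\Gamma_i-\Gamma_k$.*

*(iii) $\|z_k-x^*\|_H^2+\Gamma_k\le D+r_k^2$.*

*(iv) If the centre changes from $w$ to $w'$ after iteration $k$, and $D'=\sigma\|w'-x^*\|^2$, then $\Gamma_{k+1}\le2\Gamma_k+8(D+D')$.*

*Proof.* Strong convexity gives

$$F_k(x)\ge-\Gamma_k+\gamma\|x-z_k\|^2,\qquad x\in X_k.\tag{7}$$

Since $F_k(x^*)\le0$, we obtain (i). For (ii), apply (7) with index $i$ at $z_k\in X_k\subset X_i$, and use $F_i\le F_k$. Part (iii) follows from (6) at $z_k$.

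In the situation of (iv), $F_{k+1}(x)\ge F_k(x)-2\sigma(w'-w)^T(x-x^*)$. Take $x=z_{k+1}$. By (7) and (i),

$$\Gamma_{k+1}\le\Gamma_k+2\sigma\|w'-w\|^2+\tfrac\sigma2\|z_{k+1}-x^*\|^2\le\Gamma_k+4(D+D')+\tfrac12\Gamma_{k+1}.\qquad∎$$

We now introduce conjugate directions, which are used only in the analysis. Choose $s_k\in S_k$ with $\|z_k-s_k\|_M=r_k$. Put $p_k=(z_k-s_k)/r_k$ if $r_k>0$, and $p_k=0$ otherwise. Then $p_k\in S_{k+1}$, and $p_k$ is $M$-orthogonal to $S_k$. So the nonzero $p_k$ are $M$-orthonormal. In all cases $z_k-s_k-r_kp_k\in\ker M$.

Let $\Pi$ be the spectral projector of $M$ for the eigenvalues above $b$. We call the index $k$ *regular* if $\|\Pi p_k\|_M\le\frac14$.

**Lemma 4.** *At most $16q$ indices are irregular. If $k$ is regular, then*

$$r_k\le\tfrac14\|d\|_M+\sqrt b\,\|d\|\qquad\text{for all }d\in z_k+S_k.\tag{8}$$

*Proof.* The range of $\Pi$ has an $M$-orthonormal basis $\{u_i\}$ with at most $q$ elements. By Bessel's inequality,

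$$\sum_k\|\Pi p_k\|_M^2=\sum_i\sum_k\langle p_k,u_i\rangle_M^2\le q.$$

This gives the count. For $d\in z_k+S_k$ we have

$$r_k=\langle p_k,d\rangle_M=\langle\Pi p_k,d\rangle_M+\langle p_k,(I-\Pi)d\rangle_M,$$

and $\|(I-\Pi)d\|_M\le\sqrt b\,\|d\|$. This gives (8). ∎

The next lemma is the main estimate. Any number of irregular indices may lie between the indices that it uses.

**Lemma 5.** *Let $k_1<\dots<k_\nu$ be regular indices, with the centre unchanged from $k_1$ to $k_\nu$. Let $E\ge E_{k_1}$ and $\Gamma\ge\Gamma_{k_1}$, and put*

$$\bar z=\frac1\nu\sum_{i=1}^\nu z_{k_i},\qquad\rho=\sqrt{\frac D\nu}+\frac{4\sqrt{\kappa(E+\Gamma)}}\nu .$$

*Then*

$$\Gamma_{k_\nu}\le D+2\rho\sqrt E,\tag{9}$$

$$\|\bar z-x^*\|_H^2+\Gamma_{k_\nu}\le2D+4\rho\sqrt E+2\rho^2.\tag{10}$$

*Proof.* Let $R=(\sum_ir_{k_i}^2)^{1/2}$. We first show that $R\le\nu\rho$.

Choose $y\in S_{k_1}$ with $\|y-x^*\|_H^2\le E$. Put $d_1=z_{k_1}-y$, and $d_i=z_{k_i}-z_{k_{i-1}}$ for $i\ge2$. Then $d_i\in z_{k_i}+S_{k_i}$. By Lemma 3(iii), $\|z_{k_i}-x^*\|_M\le\sqrt D+r_{k_i}$. Hence

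$$\Big(\sum_i\|d_i\|_M^2\Big)^{1/2}\le2\big(\sqrt{\nu D}+R\big)+\sqrt E.$$

By Lemma 3(i), $\gamma\|d_1\|^2\le2\Gamma+2E$. By Lemma 3(ii), $\gamma\sum_{i\ge2}\|d_i\|^2\le\Gamma$. So (8) and Minkowski's inequality give

$$R\le\tfrac12\big(\sqrt{\nu D}+R\big)+\tfrac14\sqrt E+\sqrt{3\kappa(E+\Gamma)}.$$

Since $\kappa\ge1$ and $\frac12+2\sqrt3<4$, it follows that $R\le\nu\rho$.

Next put $h_k=\|s_k-x^*\|_M$ and $\xi_k=\langle x^*,p_k\rangle_M$. Then

$$\|z_k-x^*\|_M^2=h_k^2-2\xi_kr_k+r_k^2.$$

Insert this in Lemma 3(iii), using $M\preceq H$. The term $r_k^2$ cancels, and we get

$$h_k^2+\Gamma_k\le D+2\xi_kr_k.$$

We have $\xi_{k_i}=\langle x^*-y,p_{k_i}\rangle_M$, so $\sum_i\xi_{k_i}^2\le E$ by Bessel's inequality. Averaging and applying the Cauchy–Schwarz inequality yields

$$\frac1\nu\sum_i\big(h_{k_i}^2+\Gamma_{k_i}\big)\le D+2\rho\sqrt E.\tag{11}$$

The numbers $\Gamma_{k_i}$ are nonincreasing, so (9) follows.

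Finally, orthonormality gives $\|\frac1\nu\sum_ir_{k_i}p_{k_i}\|_M=R/\nu\le\rho$. Therefore

$$\|\bar z-x^*\|_M^2\le\frac2\nu\sum_ih_{k_i}^2+2\rho^2.$$

Each of $\gamma\|\bar z-x^*\|^2$ and $\Gamma_{k_\nu}$ is at most $\frac1\nu\sum_i\Gamma_{k_i}$. Add these three bounds, and use $H\preceq M+\gamma I$ and (11), to obtain (10). ∎

The initial value $\Gamma_0$ can be of order $\|H\|E_0/\gamma$. The following lemma removes this dependence on the large eigenvalues.

**Lemma 6.** *Let $k_1<\dots<k_\nu$ be regular indices that precede the first change of centre. If $\nu\ge\sqrt\kappa$, then $\Gamma_{k_\nu}\le2^{11}E_0$.*

*Proof.* Here $D=\sigma\|x^*\|^2\le E_0$. Let $t\in\{1,\dots,\nu\}$ maximize $t^2\Gamma_{k_t}$, and put $G=\Gamma_{k_t}$ and $t'=\lceil t/2\rceil$. Then $\Gamma_{k_{t'}}\le4G$.

Apply (9) to $k_{t'},\dots,k_t$, which are at least $t/2$ indices:

$$G\le3E_0+\frac{16}t\sqrt{\kappa E_0(E_0+4G)}\le3E_0+\frac{E_0+4G}8+\frac{512\kappa E_0}{t^2}.$$

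Thus $G\le7E_0+1024\kappa E_0/t^2$, and

$$\nu^2\Gamma_{k_\nu}\le t^2G\le(7\nu^2+1024\kappa)E_0\le2^{11}\nu^2E_0.\qquad∎$$

In Version A, we attach to a cycle with first index $k$ the number

$$\Psi=\max\{E_k,\ \Gamma_k,\ 64D\}.$$

Let $E',\Gamma',D',\Psi'$ be the corresponding quantities for the next cycle. After the last cycle, they are defined as if the algorithm continued.

**Lemma 7.** *In Version A, every cycle satisfies $\Psi'\le64\Psi$. If $T\ge2^{15}\sqrt\kappa$ and the cycle has at most $2^{-9}T$ irregular indices, then $\Psi'\le\Psi/2$.*

*Proof.* Here $\gamma=\sigma$. By Lemma 3(i) and (ii), every trial point $z$ of the cycle satisfies $\sigma\|z-x^*\|^2\le\Psi$. Hence $D'\le\Psi$. Lemma 3(iv) gives $\Gamma'\le11\Psi$, and $E'\le\Psi$ by monotonicity. This proves the first claim.

For the second, apply Lemma 5 to all regular indices of the cycle, with $E=\Gamma=\Psi$. There are at least $T/2$ of them and $D\le\Psi/64$, so

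$$\rho\le\sqrt{\frac\Psi{32T}}+\frac{12\sqrt{\kappa\Psi}}T\le2^{-9}\sqrt\Psi.$$

By (10),

$$\|\bar z-x^*\|_H^2+\Gamma_{k_\nu}\le\big(2^{-5}+2^{-7}+2^{-17}\big)\Psi\le\Psi/16.$$

The point $\bar z$ lies in the span of the trial points, so $E'\le\Psi/16$. Also $\sigma\|\bar z-x^*\|^2\le\Psi/256$, because $\sigma=a/16$.

The new centre is a convex combination of $\bar z$ and the irregular trial points, and the latter have total weight at most $2^{-9}$. Hence $\sqrt{D'}\le(2^{-4}+2^{-9})\sqrt\Psi$, which gives $D'\le\Psi/128$. Finally, by Lemma 3(ii) and (iv),

$$\Gamma'\le\frac\Psi8+8\Big(\frac\Psi{64}+\frac\Psi{128}\Big)\le\frac\Psi2.\qquad∎$$

**Theorem 1.** *Assume A1 and A2, and let at most $q$ eigenvalues of $H$ exceed $b\ge a$. If $T\ge2^{17}\sqrt{b/a}$ and $JT\ge2^{17}q$, then Version A uses $2JT+1$ evaluations and returns a point $w$ with*

$$a\|w-x^*\|^2\le2^{9-J/2}E_0.$$

*In particular, given $0<\varepsilon\le\frac12$ and a budget of $N$ evaluations, take $J=18+2\lceil\log_2(1/\varepsilon)\rceil$ and $T=\lfloor(N-1)/(2J)\rfloor$. The output is an $\varepsilon$-solution whenever*

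$$N\ge C\big(q+\sqrt{b/a}\,\log(1/\varepsilon)\big),\tag{12}$$

*where $C$ is an absolute constant.*

*Proof.* We have $\kappa=16b/a$, so $T\ge2^{15}\sqrt\kappa$. The preliminary iterations contain at least $JT-16q\ge JT/2\ge\sqrt\kappa$ regular indices. By Lemma 6 and Lemma 3(ii), the first cycle has $\Psi\le2^{11}E_0$.

By Lemma 4, at most $2^{13}q/T\le J/16$ cycles have more than $2^{-9}T$ irregular indices. Lemma 7 then bounds the final value of $\Psi$ by

$$2^{11}\cdot2^{-J+7J/16}E_0\le2^{11-J/2}E_0.$$

Since $a\|w-x^*\|^2=16D\le\Psi/4$, the first assertion follows. The second follows from $J=O(\log(1/\varepsilon))$. ∎

The choice of $J$ and $T$ involves neither $b$ nor $q$. So (12) holds with the best such pair for the problem at hand.

The trial points may be infeasible. If $x_0$ is an interior point, a feasible descent sequence is available without further evaluations.

**Corollary 1.** *Suppose that the closed ball of radius $\delta>0$ about $x_0$ is feasible for (1), and let $V$ be the maximum of $f-f^*$ on this ball. Let $x_k$ minimize $g_0^k$ over $X_k\cap S_k$. Then $x_k$ is feasible for (1) and $f(x_{k+1})\le f(x_k)$. If $S_k$ contains an $\varepsilon$-solution, as $S_{2JT}$ does under (12), then*

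$$f(x_k)-f^*\le\frac V\delta\sqrt{\varepsilon E_0/a}.$$

*Proof.* The models are exact on $S_k$. So $x_k$ minimizes $f$ over the feasible points of $S_k$, and the minimum is attained by (3). This gives feasibility and descent.

Let $v\in S_k$ be an $\varepsilon$-solution. We may assume that $e=\|v-x^*\|>0$. With $t=e/(e+\delta)$,

$$(1-t)v=(1-t)x^*+t\,\frac{\delta(v-x^*)}e.$$

This point lies in $S_k$ and is a convex combination of $x^*$ and a point of the ball. Hence $f(x_k)-f^*\le tV\le Ve/\delta$. ∎

## 4. The Rate of Convergence

For $b\ge2a$, the bounds (12) and (2) have the same order. As $b$ approaches $a$, (2) becomes smaller. We recover this gain under one more assumption, used in this section only.

**A3.** *$Q_0\succeq aI$.*

We use Version B, whose only parameter is $a$. Here $D=0$, the sequence $\Gamma_k=2(f^*-g_0^k(z_k))$ is nonincreasing, and $a\|z_k-x^*\|^2\le\Gamma_k$.

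**Lemma 8.** *Let $\eta=1-a/b$ satisfy $0<\eta\le2^{-8}$. Then*

$$\Gamma_k\le\eta^{(k+1-2q)/4}E_0\qquad\text{for all }k\ge2q.$$

*Proof.* Let $v_k\in S_k$ satisfy $\|v_k-x^*\|_H^2=E_k$, and put $d_k=z_k-v_k$. Call $k$ *slow* if $r_k>\eta^{1/4}\|d_k\|_H$.

Take any $\nu\ge1$ slow indices, and let $Z$ have the corresponding $d_k$ as columns, in increasing order of $k$. The columns preceding $d_k$ lie in $S_k$. So the $M$-distance from $d_k$ to their span is at least $r_k$. With Hadamard's inequality, this gives

$$\det(Z^TMZ)\ge\prod r_k^2>\eta^{\nu/2}\prod\|d_k\|_H^2\ge\eta^{\nu/2}\det(Z^THZ).$$

In particular $Z$ has full column rank. The eigenvalues of $H^{-1/2}MH^{-1/2}=I-aH^{-1}$ lie in $[0,1]$, and at most $q$ of them exceed $\eta$. By interlacing,

$$\det(Z^TMZ)\le\eta^{\nu-q}\det(Z^THZ).$$

Hence $\nu<2q$, and there are at most $2q$ slow indices.

If $k$ is not slow, Lemma 3(iii) gives $r_k\le\eta^{1/4}(r_k+\sqrt{E_k})$. Since $\eta^{1/4}\le\frac14$, we get $r_k\le2\eta^{1/4}\sqrt{E_k}$. By Lemma 3(iii) again,

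$$E_{k+1}+\Gamma_k\le r_k^2\le4\eta^{1/2}E_k\le\eta^{1/4}E_k.$$

At least $k+1-2q$ of the indices $0,\dots,k$ are not slow. As $E_k$ and $\Gamma_k$ are both nonincreasing, the lemma follows. ∎

**Theorem 2.** *Assume A1–A3. Let at most $q$ eigenvalues of $H$ exceed $b>a$, let $\omega$ be as in (2), and let $0<\varepsilon\le\frac12$. In Version B, $z_k$ is an $\varepsilon$-solution for every*

$$k\ge C\big(q+\omega^{-1}\log(1/\varepsilon)\big),$$

*where $C$ is an absolute constant.*

*Proof.* Put $\eta=1-a/b$. If $\eta\le2^{-8}$, then $\omega\le\log(4/\eta)\le\frac54\log(1/\eta)$. By Lemma 8, $k\ge2q+5\omega^{-1}\log(1/\varepsilon)$ suffices.

Now let $\eta>2^{-8}$. Here $\kappa=b/a$, and

$$\omega=2\operatorname{artanh}\kappa^{-1/2}\le\frac2{\eta\sqrt\kappa},\tag{13}$$

so $\sqrt\kappa\le2^9/\omega$. The sequence $\Phi_k=E_k+\Gamma_k$ is nonincreasing. By Lemma 6, it is at most $2^{12}E_0$ after the first $\lceil\sqrt\kappa\rceil$ regular indices.

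Divide the later regular indices into consecutive groups of $\lceil64\sqrt\kappa\rceil$. Let $\Phi$ be the value at the first index of a group. Lemma 5 applies with $\rho\le\sqrt\Phi/16$. By (10), the value just after the group is at most $\Phi/4+\Phi/128\le\Phi/2$. With Lemma 4, we conclude that $\Gamma_k\le\varepsilon E_0$ for

$$k\ge16q+\lceil\sqrt\kappa\rceil+\lceil64\sqrt\kappa\rceil\big(12+\lceil\log_2(1/\varepsilon)\rceil\big).\qquad∎$$

For example, suppose that the $i$-th largest eigenvalue of $H$ is at most $a(1+ci^{-p})$, where $c,p>0$. Lemma 8, with $q=\lfloor k/4\rfloor$ and $\eta=c(4/k)^p$, gives

$$a\|z_k-x^*\|^2\le\big(c(4/k)^p\big)^{k/8}E_0\qquad\text{whenever }c(4/k)^p\le2^{-8}.$$

This superlinear rate holds from every starting point, for all $n$ and $m$, and it does not require the active set to be identified.

## 5. Lower Bounds

A *deterministic method* knows $n$ and $m$ and makes its first evaluation at $x_0=0$. It chooses the later evaluation points and its output as arbitrary functions of the answers received.

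We first show that A3 cannot be removed from Theorem 2, whatever deterministic method is used. In the example, conjugate gradients would minimize $L(\cdot,\lambda^*)$ in one step.

**Theorem 3.** *Let $N\ge1$, $n=2N^2+3N$ and $m=2N^2$. For every deterministic method that makes $N$ evaluations, there is a problem satisfying A1 with the following properties.*

*(i) The point $x_0$ is strictly feasible. At the solution $x^*$, the active gradients are linearly independent, strict complementarity holds, and $H=I$.*

*(ii) The output $\hat x$ of the method satisfies $\|\hat x-x^*\|^2\ge4^{-N-1}\|x_0-x^*\|^2$.*

*Proof.* The variable $x$ consists of blocks $x^{(0)},\dots,x^{(N)}\in R^{2N}$ and scalars $u_1,\dots,u_N$. Let $e_1,\dots,e_{2N}$ be the coordinate vectors of $R^{2N}$. Define

$$f(x)=\tfrac12\|x^{(N)}\|^2-x_1^{(0)}+\sum_{i=1}^N\big(\tfrac12u_i^2+u_i\big),$$

$$g_{ij}(x)=\tfrac12\|P_{ij}x^{(i-1)}\|^2-2^{-i}x_j^{(i)}-u_i-4^{-i},\qquad1\le i\le N,\quad1\le j\le2N.$$

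The $P_{ij}$ are orthogonal projectors, which we choose while the method runs. The answer at $0$ does not depend on them, and $g_{ij}(0)<0$.

Let $v_1,\dots,v_{N-1}$ be the later evaluation points, and let $v_N=\hat x$. Put

$$V_0=\{0\},\qquad V_i=\operatorname{span}\{v_1^{(i)},\dots,v_i^{(i)}\},\qquad j_0=1.$$

When the method produces $v_i$, we choose an index $j_i$ as follows.

* If $i<N$, we choose $j_i$ so that the orthogonal projection of $e_{j_i}$ on $V_i$ has squared norm less than $\frac12$. This is possible because these squared norms, over all $2N$ coordinate vectors, sum to $\dim V_i<N$.
* If $i=N$, we choose $j_N\in\{1,2\}$ so that $\|\hat x^{(N)}-2^{-N}e_{j_N}\|^2\ge\frac124^{-N}$. This is possible by the triangle inequality.

We then set $P_{ij_i}=I$, and for $j\ne j_i$ we let $P_{ij}$ be the projector onto $V_{i-1}$. If $i<N$, we answer the evaluation at $v_i$ with the projectors fixed so far, using the identity in place of all others.

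These answers agree with the final problem. Indeed, $P_{ij}$ was replaced by the identity only at $v_1,\dots,v_{i-1}$. Block $i-1$ of each of these points lies in $V_{i-1}$, where $P_{ij}$ does act as the identity.

Let $x^*$ have blocks $2^{-i}e_{j_i}$, $0\le i\le N$, and $u=0$. Then

$$g_{ij_i}(x^*)=2\cdot4^{-i}-4^{-i}-4^{-i}=0,$$

$$g_{ij}(x^*)=4^{-i}\big(2\|P_{ij}e_{j_{i-1}}\|^2-1\big)<0\qquad(j\ne j_i).$$

Give multiplier $1$ to the active constraints and $0$ to the others. The Lagrangian is then

$$\tfrac12\|x\|^2-\sum_{i=0}^N2^{-i}x_{j_i}^{(i)}+\text{const}.$$

It is minimized at $x^*$ and has Hessian $I$. So $x^*$ is a KKT point with strict complementarity. The active gradients are independent, because each involves its own variable $u_i$. This proves (i).

Part (ii) follows from the choice of $j_N$ and from $\|x^*\|^2\le\frac43$. ∎

Theorem 3 is consistent with asymptotic superlinear convergence on each fixed problem. It shows that, in the worst case, the linear phase lasts for order $\sqrt m$ evaluations, even when the exact Hessian of the Lagrangian is supplied.

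Let $N^*(a,b,q,\varepsilon)$ be the least number of evaluations with which some deterministic method finds an $\varepsilon$-solution of every problem that satisfies A1 and A2 and has at most $q$ eigenvalues of $H$ above $b$. Both $n\ge1$ and $m\ge0$ are unrestricted.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $b\ge a>0$, $q\ge0$ and $0<\varepsilon\le\frac1{16}$,*

$$c\big(q+\sqrt{b/a}\,\log(1/\varepsilon)\big)\le N^*(a,b,q,\varepsilon)\le C\big(q+\sqrt{b/a}\,\log(1/\varepsilon)\big).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, suppose that a method succeeds with $N$ evaluations. Theorem 3, with the objective multiplied by $a$, gives

$$N\ge\log_4(1/\varepsilon)-1\ge\tfrac12\log_4(1/\varepsilon).\tag{14}$$

The two remaining examples are classical and unconstrained [8, 10]. We verify them for the criterion (4).

Let $H\succ0$ be tridiagonal of order $n\ge2N$, and let $Hx^*$ be a multiple of the first coordinate vector. Apply the method to

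$$\tfrac12\|U^Tx-x^*\|_H^2,$$

where the orthogonal matrix $U$ is built column by column. The answer at $0$ involves only column $1$. At the $t$-th later evaluation, choose column $2t$ so that the evaluation point lies in the span of the first $2t$ columns. The answer then involves only the first $2t+1$ columns. Treating the output in the same way places it in the span of the first $2N$ columns. Hence

$$\varepsilon\|x^*\|_H^2\ge a\sum_{i>2N}(x_i^*)^2.\tag{15}$$

For the first example, take $n=q+1$ and

$$\|x\|_H^2=a\|x\|^2+\beta\sum_{i<n}(x_{i+1}-x_i)^2,\qquad Hx^*=(1,0,\dots,0)^T.$$

The smallest eigenvalue is $a$, so at most $q$ eigenvalues exceed $b$. As $\beta\to\infty$, every $x_i^*$ tends to $1/(an)$, and so does $\|x^*\|_H^2=x_1^*$. If $N\le n/4$, then (15) gives $\varepsilon\ge\frac12$, a contradiction. Therefore

$$N>(q+1)/4.\tag{16}$$

For the second example, let $b\ge2a$, $\beta=(b-a)/4$ and $\theta=e^{-\omega}$. Then $\beta(1-\theta)^2=a\theta$. Take

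$$\|x\|_H^2=a\|x\|^2+\beta\sum_{i<n}(x_{i+1}-x_i)^2+\beta(1-\theta)x_n^2,\qquad x_i^*=\theta^i.$$

The spectrum of $H$ lies in $[a,b]$, and $(Hx^*)_i=0$ for $i>1$. As $n\to\infty$, the ratio $\|x^*\|_H^2/\|x^*\|^2$ tends to $a(1+\theta)$. So (15) gives $\varepsilon\ge\theta^{4N}/2$. By (13), $\omega\le4\sqrt{a/b}$, and therefore

$$N\ge\tfrac1{16}\sqrt{b/a}\,\log\frac1{2\varepsilon}.\tag{17}$$

The lower bound follows from (16) and (14) when $b<2a$, and from (16) and (17) when $b\ge2a$. ∎
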